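\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\va}{{\mathbf a}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vr}{{\mathbf r}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spK}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{remarkinner}[theorem]{Remark}
\newenvironment{remark}{\begin{remarkinner}\normalfont}{\hfill$\diamond$\end{remarkinner}}

\title{Sharp worst-case bounds for the sketched FOM approximation of the matrix exponential}
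\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched FOM approximates $f(A)\vb$ from an $m$-dimensional Krylov space with the help of a random sketch, commonly with $2m$ rows. We determine, in exact arithmetic and up to constant factors, how large $m$ must be before the closed form of this approximant is reliable for $e^{-A}\vb$. For Hermitian positive semidefinite matrices with a large norm bound $\rho$, where the Lanczos method needs order $\rho^{1/2}$ steps, the answer is $\rho^{2/3}$. At any prescribed step $C\le m\le c\rho^{2/3}$, every oblivious distribution of sketches with $2m$ rows and at least $4m$ columns produces, on some problem with $\|\vb\|=1$, an error above $\exp(\rho^{1/3})$ with probability at least $0.99$. For $m\ge C\rho^{2/3}$, a Gaussian sketch gives an error below $\exp(-\rho^{1/3})$ with that probability. Keeping the Lanczos step count takes a nearly quadratic number of rows, and a guarantee based only on a subspace embedding of fixed distortion takes order $\rho$ steps. We also find the sharp exponents for numerical ranges in a sector. The failures are spikes, which we count up to logarithmic factors for Hermitian matrices and Gaussian sketches. Sketched GMRES on a suitable fixed contour does not suffer from them.
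\end{abstract}

\section{Introduction}

Krylov methods for the vector $f(A)\vb$, with $A\in\C^{N\times N}$ large and sparse, often spend much of their time on orthogonalization. G\"uttel and Schweitzer~\cite{GS} avoid this cost by imposing the Galerkin or minimal residual condition only after multiplication by a sketching matrix $S\in\C^{s\times N}$. They obtain two approximants, sketched FOM and sketched GMRES. Both are defined by contour integrals, and the first also has a closed form which needs no quadrature. Their analysis assumes that $S$ is an \emph{$\varepsilon$-subspace embedding},
\begin{equation}\label{eq:embed}
(1-\varepsilon)\|\vv\|^2\le\|S\vv\|^2\le(1+\varepsilon)\|\vv\|^2\qquad\text{for all }\vv\in\spK_{m+1}(A,\vb).
\end{equation}
In practice $S$ is \emph{oblivious}, that is, drawn from a distribution that does not depend on $A$ and $\vb$. The experiments in~\cite{GS} take $s$ to be twice the largest Krylov dimension, and the justification of this choice is left there as an open question.

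Closed-form sketched FOM usually follows the full orthogonalization method (FOM) closely, but its Ritz values can leave the numerical range $W(A)$. The available results on this effect include
\begin{itemize}
\item bounds that involve $f$ at the sketched projection of $A$~\cite{GS}, or polynomial approximation on the numerical range of that matrix~\cite[Thm.~4.3]{CKN},
\item bounds by divided differences~\cite[Cor.~4.1]{PSS}, which show convergence for the exponential but in the worst case become small only when $m$ is of order $\|A\|$, along with an explanation of why outlying Ritz values tend to be harmless,
\item an analysis of error spikes for linear systems~\cite{TGB}, and a correction that removes the spikes by solving an unsketched least-squares problem~\cite{CKN,GKSS}, and
\item the law of the first-order perturbation of a Ritz value under Gaussian sketching, due to Zhou and Tisseur~\cite{ZT}, who also show that the quadratic accuracy of a Hermitian Ritz value can be preserved only by heavy oversampling.
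\end{itemize}
See also the surveys~\cite{Survey,EKN}. These results do not decide whether sketched FOM with $s=O(m)$ obeys the a priori bounds of FOM, or whether some better distribution of sketches would make it do so.

We show that the answer to both questions is no, and we determine the loss. Let $f(z)=e^{-z}$, fix $\alpha\in[0,\pi/2)$, and put
\[
\Sigma_\rho:=\{z\in\C: |z|\le\rho,\ |\arg z|\le\alpha\},\qquad
\beta:=\frac{\pi}{2\pi-2\alpha}\in[1/2,1),
\]
where $0\in\Sigma_\rho$. We call $(A,\vb)$ \emph{admissible} if $W(A)\subset\Sigma_\rho$ and $\|\vb\|=1$, in which case $\|e^{-A}\vb\|\le1$. For $\alpha=0$ the matrix $A$ is Hermitian positive semidefinite. It is classical that FOM converges after $O(\rho^\beta)$ steps on such problems~\cite{DK,HL,BR}. The following table gives the step from which on each approximant is guaranteed to meet a fixed tolerance with a fixed probability, as $\rho\to\infty$.
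\begin{center}
\medskip
\begin{tabular}{l|cc}
method & sector & Hermitian\\ \hline\\[-3mm]
FOM, and sketched GMRES on a fixed contour & $O(\rho^{\beta})$ & $O(\rho^{1/2})$\\
sketched FOM, best oblivious sketch, $s=2m\le N/2$ & $\Theta(\rho^{1/(2-\beta)})$ & $\Theta(\rho^{2/3})$\\
sketched FOM, worst embedding, $\varepsilon\le0.9$ & $\Theta(\varepsilon^{2-2\beta}\rho)$ & $\Theta(\varepsilon\rho)$
\end{tabular}
\medskip
\end{center}
Since $1/(2-\beta)>\beta$, a power of $\rho$ is lost for every $\alpha$. For general sketch sizes $2m\le s\le c\rho/\log\rho$, the transition takes place at $m\asymp\rho s^{\beta-1}$.

The exponents have a short heuristic explanation. A Ritz value $\theta>0$ can have a residual norm as large as $\sqrt{\rho\theta}$, and a sketch with $s$ rows then moves it by about $\sqrt{\rho\theta/s}$. This can produce a sketched Ritz value near $-\rho/s$, where $f$ is of size $e^{\rho/s}$. After $m$ steps its contribution may have been damped only by a factor $\exp(-Cms^{-\beta})$, and the two effects balance at $m\asymp\rho s^{\beta-1}$.

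Our lower bounds concern steps chosen in advance, as in~\cite[Alg.~1]{GS}, and the bad matrix depends on these steps. They do not say that every earlier iterate is inaccurate, which would be false (see Theorem~\ref{thm:count}).

Section~\ref{sec:sfom} collects the formulas and estimates that we need. The lower bound for all oblivious sketches is proved in section~\ref{sec:lower}, and section~\ref{sec:upper} shows that it is sharp. In section~\ref{sec:quad} we turn to the integral forms of the two methods. Section~\ref{sec:example} gives a small explicit example, and section~\ref{sec:concl} lists some open questions.

\section{Sketched FOM approximation}\label{sec:sfom}

Throughout, $\rho\ge3$, the field $\F$ is $\R$ or $\C$, and arithmetic is exact. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $\alpha$, unless stated otherwise.

\subsection{A scalar equation for the sketched Ritz values}

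The approximants do not depend on the Krylov basis~\cite{GS}, so we use the orthonormal one,
\[
AV_m=V_mH_m+h\,\vv_{m+1}\ve_m^T,\qquad \vv_1=\vb,\qquad h=h_{m+1,m}.
\]
We assume $h>0$, as otherwise the Krylov space is invariant and there is no error. The FOM approximant is $\vf_m=V_me^{-H_m}\ve_1$. The closed form of sketched FOM is
\begin{equation}\label{eq:sfom}\tag{sFOM}
\widehat\vf_m=V_me^{-\widehat H_m}\ve_1,\qquad
\widehat H_m=H_m+h\,\vx\ve_m^T,\qquad
\vx=(SV_m)^\dagger S\vv_{m+1};
\end{equation}
see~\cite{GS,CKN,PSS}. We write $\err_m:=\|e^{-A}\vb-\widehat\vf_m\|$, and we put $\err_m:=\infty$ if $SV_m$ is rank deficient, since the method is then undefined. For $z\notin\Lambda(H_m)$, let
\[
\vw_m(z)^T:=h\,\ve_m^T(zI-H_m)^{-1},\qquad
\sigma_m(z):=\|\vw_m(z)\|,\qquad
\xi_m(z):=\vw_m(z)^T\vx .
\]
By Cramer's rule,
\begin{equation}\label{eq:gamma}
\gamma_m(z):=\vw_m(z)^T\ve_1=\frac{h_{2,1}h_{3,2}\cdots h_{m+1,m}}{\det(zI-H_m)} .
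\end{equation}
The FOM residual for the system $(zI-A)\vu=\vb$ is $\gamma_m(z)\vv_{m+1}$. Part~(iv) of the next lemma is the known relation between FOM and GMRES~\cite{Brown}.

\begin{lemma}\label{lem:basic}
Let $z\notin\Lambda(H_m)$.
\begin{itemize}
\item[(i)] The point $z$ is an eigenvalue of $\widehat H_m$ if and only if $\xi_m(z)=1$.
\item[(ii)] If $\xi_m(z)=1$, then $\|\widehat\vf_m\|\ge|e^{-z}|\,|\gamma_m(z)|/\sigma_m(z)$.
\item[(iii)] If $\xi_m(z)\ne1$, then
\[
\widehat\vr_m(z):=\vb-(zI-A)V_m(zI-\widehat H_m)^{-1}\ve_1
=\frac{\gamma_m(z)}{1-\xi_m(z)}\,(\vv_{m+1}-V_m\vx).
\]
\item[(iv)] The smallest residual norm $\mu_m(z):=\min_{\vu\in\spK_m(A,\vb)}\|\vb-(zI-A)\vu\|$ satisfies $|\gamma_m(z)|^2=(1+\sigma_m(z)^2)\,\mu_m(z)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\det(zI-\widehat H_m)=(1-\xi_m(z))\det(zI-H_m)$.

If $\xi_m(z)=1$, then $\vw_m(z)^T(zI-\widehat H_m)=h(1-\xi_m(z))\ve_m^T=0$. Hence $\vw_m(z)^Te^{-\widehat H_m}\ve_1=e^{-z}\gamma_m(z)$, and the Cauchy--Schwarz inequality gives (ii).

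For (iii), let $\vy=(zI-\widehat H_m)^{-1}\ve_1$. The Arnoldi relation gives $\widehat\vr_m(z)=h(\ve_m^T\vy)(\vv_{m+1}-V_m\vx)$. Multiplying $(zI-H_m)\vy=\ve_1+h(\ve_m^T\vy)\vx$ by $\vw_m(z)^T$ shows that $(1-\xi_m(z))\,h\,\ve_m^T\vy=\gamma_m(z)$.

Finally, for arbitrary $\vy$ the residual of $V_m\vy$ is $V_{m+1}\vr$, where $\vr$ consists of $\ve_1-(zI-H_m)\vy$ followed by $h\,\ve_m^T\vy$. These vectors $\vr$ fill the hyperplane $[\vw_m(z)^T,1]\,\vr=\gamma_m(z)$, whose distance from the origin is as claimed in (iv).
\end{proof}

Part (ii) shows that the contribution of one outlying Ritz value cannot be cancelled by the others.

\subsection{Estimates outside the sector}

Fix angles $\alpha<\alpha_1<\alpha_2<\pi/2$ depending only on $\alpha$. Let $G_r$ be the Green function of $\C\setminus\Sigma_r$ with pole at infinity, extended by zero to $\Sigma_r$.

\begin{lemma}\label{lem:green}
There are constants $C,c_0>0$ such that, for all $r>0$,
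\[
G_r(z)\le C(|z|/r)^\beta\ \text{ if }|z|\le r,\qquad
G_r(z)\ge c_0\min\{|z|/r,1\}^\beta\ \text{ if }|\arg z|\ge\alpha_1 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $r=1$. The map $\zeta=(-z)^\beta$ takes $\{|z|<1\}\setminus\Sigma_1$ conformally onto the right half of the unit disk. It turns $G_1$ into a positive harmonic function that vanishes on the diameter. By Schwarz reflection and Hopf's lemma, this function lies between $c\re\zeta$ and $C\re\zeta$ for $|\zeta|\le1/2$. Moreover, $\re\zeta\ge c|\zeta|$ if $|\arg z|\ge\alpha_1$. For the remaining $z$ it suffices that $G_1$ is continuous, is positive outside $\Sigma_1$, and tends to infinity with $|z|$.
\end{proof}

\begin{lemma}\label{lem:sector}
Let $(A,\vb)$ be admissible, $z\neq0$ and $|\arg z|\ge\alpha_1$.
\begin{itemize}
\item[(i)] The norms of $(zI-A)^{-1}$ and $(zI-H_m)^{-1}$ are at most $C/|z|$.
\item[(ii)] We have $\sigma_m(z)^2\le C\rho/|z|$.
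\item[(iii)] There is a polynomial $q$ of degree at most $m$ with $q(z)=1$ for which $\|q(A)\|$ and $\|q(H_m)\|$ are at most $3e^{-mG_\rho(z)}$. In particular, $\mu_m(z)\le3e^{-mG_\rho(z)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $W(H_m)\subset W(A)\subset\Sigma_\rho$ and $\operatorname{dist}(z,\Sigma_\rho)\ge|z|\sin(\alpha_1-\alpha)$.

For (ii) we use the Cauchy--Schwarz inequality for sectorial forms~\cite[\S VI.1]{Kato},
\[
|\vv^HA\vu|^2\le(1+\tan\alpha)^2\,\re(\vv^HA\vv)\,\re(\vu^HA\vu).
\]
Let $\|\vy\|=1$, $\vy'=(zI-H_m)^{-1}\vy$, $\vu=V_m\vy'$ and $\vv=\vv_{m+1}$. Then $\vv^HA\vu=\vw_m(z)^T\vy$ and $\re(\vv^HA\vv)\le\rho$. By (i), the number $\vu^HA\vu=z\|\vy'\|^2-(\vy')^H\vy$ has modulus at most $C/|z|$.

For (iii), let $F_m$ be the Faber polynomial of the convex set $\Sigma_\rho$. It satisfies $\|F_m(M)\|\le2$ whenever $W(M)\subset\Sigma_\rho$~\cite{Beck}, and $|F_m(z)|\ge e^{mG_\rho(z)}-1$~\cite{KP}. Take $q=F_m/F_m(z)$ if $e^{mG_\rho(z)}\ge3$, and $q=1$ otherwise.
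\end{proof}

\section{A lower bound for all oblivious sketches}\label{sec:lower}

Consider steps $m_1<\dots<m_k$ and put $m_0=0$. For a parameter $\nu\ge1$ and a constant $c>0$, we impose the conditions
\begin{equation}\label{eq:cond}
\rho\ge\frac1c,\qquad
\min_{1\le l\le k}(m_l-m_{l-1})\ge\frac1c,\qquad
m_k\le c\rho\nu^{\beta-1},\qquad
1\le k\le\frac{c\rho}{\nu\log\rho}.
\end{equation}
We construct a Hessenberg matrix from two kinds of blocks. The first kind uses up Arnoldi steps while making the least possible progress. The second kind has constant size and turns the perturbation $\vx$ into a Ritz value far in the left half-plane.

\subsection{Construction of the matrix}

\begin{lemma}\label{lem:delay}
For $n\ge1$ and $r>0$ there is an upper Hessenberg matrix $B\in\R^{n\times n}$ with positive subdiagonal such that $W(B)\subset\Sigma_r$ and
\[
|\ve_n^T(zI-B)^{-1}\ve_1|\ge\frac{e^{-nG_r(z)}}{3nr}\qquad\text{for all }z\notin\Sigma_r .
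\]
\end{lemma}

\begin{proof}
Let $\zeta_0,\dots,\zeta_n$ be Fekete points of $\Sigma_r$. They maximize the modulus of the Vandermonde determinant, so their Lagrange polynomials are bounded by $1$ on $\Sigma_r$. Place mass $1/(2n+2)$ at each $\zeta_j$ and at each $\overline\zeta_j$. The orthonormal polynomials $p_0=1,p_1,\dots,p_n$ of this measure, taken with positive leading coefficients, are real by symmetry. They satisfy
\[
z\,[p_0,\dots,p_{n-1}]=[p_0,\dots,p_{n-1}]\,B+\eta\,p_n\ve_n^T,\qquad 0<\eta\le r,
\]
with a real Hessenberg matrix $B$ whose subdiagonal is positive. As $B$ is a compression of the multiplication by $z$ and $\Sigma_r$ is convex, $W(B)\subset\Sigma_r$. The relation gives $\eta\,p_n(z)\,\ve_n^T(zI-B)^{-1}\ve_1=1$. On $\Sigma_r$ we have $|p_n|\le\sum_j|p_n(\zeta_j)|\le\sqrt2\,(n+1)\le3n$. The Bernstein--Walsh inequality~\cite[\S5.5]{Ransford} then yields $|p_n(z)|\le3n\,e^{nG_r(z)}$.
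\end{proof}

Let $L\ge2$ be an integer and let $K\ge1$. A vector $\vg\in\C^m$ with last entries $y_1,\dots,y_L$ will be called \emph{$(L,K)$-regular} if $\|\vg\|\le K\sqrt m$, all $|y_j|\le K$, and
\begin{equation}\label{eq:pair}
|y_i-1|\le1/20\quad\text{and}\quad|y_{i+1}+1|\le1/20\qquad\text{for some }i<L.
\end{equation}
The next result places no upper bound on the factor $\lambda$. This is what allows us to treat arbitrary sketches.

\begin{proposition}\label{prop:constr}
Given $L$ and $K$, there are a constant $c=c(\alpha,L,K)>0$ and an orthogonal matrix $U\in\R^{L\times L}$ with the following property. Whenever \eqref{eq:cond} holds, there is a real upper Hessenberg matrix $H$ of order $m_k+1$, with positive subdiagonal and $W(H)\subset\Sigma_\rho$, whose leading submatrices $H_m$ satisfy
\[
\big\|\exp(-H_m-h_{m+1,m}\,\vx\ve_m^T)\,\ve_1\big\|\ge1+e^{c\rho/\nu}
\]
for every $m\in\{m_1,\dots,m_k\}$ and every $\vx=\lambda(I_{m-L}\oplus U)\vg$ such that $\lambda\ge1/(K\sqrt\nu)$ and $\vg$ is $(L,K)$-regular.
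\end{proposition}

\begin{proof}
\emph{Step 1: the matrix.} Put
\[
R=100LK,\qquad \kappa=\frac1{L(40KR^L)^2},\qquad d=\frac{\kappa\rho}{\nu},
\]
\[
\theta_j=dR^{2j},\qquad a_j=\sqrt{\frac{\rho\theta_j}{4L}}\qquad(j=1,\dots,L).
\]
Then $\theta_L\le\rho/(4\nu)$. By \eqref{eq:cond} we have $m_k\le\rho$ and $d\ge\kappa/c$. So by decreasing $c$ we may assume that $\rho$, $d$ and the gaps $m_l-m_{l-1}$ exceed any given function of $L$ and $K$.

Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_L)$ and $\va=[a_1,\dots,a_L]^T$. The Lanczos process for $\Theta$ and $\va$, with the basis listed in reverse order, gives an orthogonal $U$ such that $U\va=\|\va\|\ve_L$ and $U\Theta U^T$ is tridiagonal with positive subdiagonal. Both $U$ and $U\Theta U^T/d$ depend only on $L$ and $K$. Hence we may assume that all subdiagonal entries of the tridiagonal matrix
\[
T=\begin{bmatrix}U\Theta U^T&U\va\\(U\va)^T&\rho/4\end{bmatrix}
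\]
are at least $1$. Since $\va^T\Theta^{-1}\va=\rho/4$, this matrix is positive semidefinite, and therefore $\|T\|\le\theta_L+\rho/4\le\rho/2$.

Let $D=B_1\oplus T\oplus\dots\oplus B_k\oplus T$. Here the $B_l$ come from Lemma~\ref{lem:delay} with $r=\rho/2$, and their orders $n_l\ge1$ are chosen so that the $l$th copy of $T$ occupies rows $m_l-L+1,\dots,m_l+1$. We join the blocks by setting
\[
H=D+\rho^{-1}E,\qquad E=\sum_j(\ve_j+\ve_{j+1})(\ve_j+\ve_{j+1})^T,
\]
where $j$ runs over the last rows of the first $2k-1$ blocks. Then $H$ is Hessenberg with positive subdiagonal. As $W(E)\subset[0,4]$, we have $W(H)\subset\Sigma_{\rho/2}+[0,4/\rho]\subset\Sigma_\rho$.

\emph{Step 2: a Ritz value in the left half-plane.} Fix $m$, $\lambda$ and $\vg$ as in the statement, and use the notation of section~\ref{sec:sfom} with $A=H$, $\vb=\ve_1$ and the given $\vx$. Let $i$ be the index in \eqref{eq:pair}, and consider the points
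\[
z=-dR^{2i+1}u,\qquad|u-1|\le1/2 .
\]
They satisfy $\re z\le-d\le-1$ and $|z|\le\theta_L$. In particular, $(zI-H_m)^{-1}$ and $(zI-D_m)^{-1}$ have norm at most $1$. A direct calculation gives
\[
\frac{a_j}{z-\theta_j}=-\omega\,\phi_j(u),\qquad
\omega=R^{-i-1}\sqrt{\frac{\rho}{4Ld}},\qquad
\phi_j(u)=\frac1{R^{i-j}u+R^{j-i-1}},
\]
and $\omega\lambda\ge20$ by the choice of $\kappa$. Since $\re u\ge1/2$ and $|u|\le3/2$, each of the numbers
\[
|\phi_i(u)-1/u|,\qquad|\phi_{i+1}(u)-1|,\qquad|\phi_j(u)|\quad(j\ne i,i+1)
\]
is at most $4/R$. It follows that $\sum_j|\phi_j(u)|^2\le9$ and
\begin{equation}\label{eq:twopole}
\Big|\sum_{j=1}^L\phi_j(u)y_j-\Big(\frac1u-1\Big)\Big|\le\frac2{20}+\frac1{20}+\frac{4LK}{R}=0.19 .
\end{equation}

The last diagonal block of $D_m$ is $U\Theta U^T$, and $h=\|\va\|$. Therefore
\[
\vw^T:=h\,\ve_m^T(zI-D_m)^{-1}=\big[\,0,\ \va^T(zI-\Theta)^{-1}U^T\big]
\]
satisfies $\|\vw\|\le3\omega$ and $\vw^T\vx=-\omega\lambda\sum_j\phi_j(u)y_j$. The resolvent identity gives
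\[
|\xi_m(z)-\vw^T\vx|=\rho^{-1}\big|\vw^TE_m(zI-H_m)^{-1}\vx\big|
\le\frac{12K\sqrt m}{\rho}\,\omega\lambda\le\frac{\omega\lambda}{20},
\]
because $m\le\rho$ and $\rho$ is large. Together with \eqref{eq:twopole}, this shows
\[
\Big|\frac{1-\xi_m(z)}{\omega\lambda}-\Big(\frac1u-1\Big)\Big|\le\frac1{20}+\frac1{20}+0.19<\frac13 .
\]
The function $1/u-1$ vanishes at $u=1$ and has modulus at least $1/3$ on the circle $|u-1|=1/2$. By Rouch\'e's theorem, one of the points considered satisfies $\xi_m(z)=1$.

\emph{Step 3: the weight of this Ritz value.} At that point,
\[
|\det(zI-H_m)|\le(1+4/\rho)^m\,|\det(zI-D_m)|\le e^4\,|\det(zI-D_m)| .
\]
We insert this into \eqref{eq:gamma} and group the factors by blocks. By Lemma~\ref{lem:delay}, a block $B_l$ contributes at least $\rho^{-3}\exp(-n_lG_{\rho/2}(z))$. A copy of $T$, complete or truncated, contributes at least $\rho^{-L-1}$, because its subdiagonal entries are at least $1$ and $\|zI-T\|\le\rho$. Each of the fewer than $2k$ joints contributes $\rho^{-1}$. Hence
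\[
|\gamma_m(z)|\ge e^{-4}\rho^{-(L+6)k}\exp(-mG_{\rho/2}(z)).
\]
Furthermore, $\sigma_m(z)\le h\le\rho$ and $|e^{-z}|\ge e^d$, while $G_{\rho/2}(z)\le C\nu^{-\beta}$ by Lemma~\ref{lem:green}. Lemma~\ref{lem:basic}(ii) and \eqref{eq:cond} now give
\[
\log\big\|e^{-\widehat H_m}\ve_1\big\|\ge d-4-(L+7)k\log\rho-Cm\nu^{-\beta}
\ge\big(\kappa-(L+11+C)c\big)\frac\rho\nu .
\]
For small $c$ this is at least $2c\rho/\nu$. As $c\rho/\nu\ge1$, the claim follows.
\end{proof}

\subsection{The perturbation caused by an arbitrary sketch}

It remains to show that no oblivious sketch can keep $\vx$ away from the vectors in Proposition~\ref{prop:constr}. As in lower bounds for subspace embeddings~\cite{NN}, we fix the sketch and rotate the problem at random. For $\F=\R$, ``unitary'' means orthogonal.

\begin{lemma}\label{lem:haar}
For each $\delta\in(0,1)$ there is a $K_0=K_0(\delta)\ge1$ with the following property. Let $S\in\F^{s\times N}$ have rank at least $m$, let $N\ge2s$, and let $[V_m,\vv_{m+1}]$ be the first $m+1$ columns of a Haar distributed unitary matrix. Then the law of $\vx=(SV_m)^\dagger S\vv_{m+1}$ is unitarily invariant, and
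\[
\Prob\big(|x_1|\ge1/(K_0\sqrt s)\big)\ge1-\delta .
\]
\end{lemma}

\begin{proof}
The matrix $SV_m$ has full column rank almost surely. Replacing $V_m$ by $V_mO$ with a fixed unitary $O$ preserves the distribution and replaces $\vx$ by $O^H\vx$. This proves the invariance.

We use the following fact. If $\vv$ is uniform on the unit sphere of $\F^n$ and $P$ is an orthogonal projector of rank $r\ge1$, then $1/M\le(n/r)\|P\vv\|^2\le M$ with probability at least $1-\delta/3$, where $M$ depends only on $\delta$. Indeed, this quantity is the ratio of two chi-squared variables normalized to mean one, and by the law of large numbers such variables form a tight family in $(0,\infty)$.

Let $P$ project onto the range of $S^H$, which has dimension $r\le s$, and let $\vy^H=\ve_1^T(SV_m)^\dagger S$. Since $V_m^H\vy=\ve_1$, we can write $\vy=\vv_1+\vy_\perp$ with $\vy_\perp$ orthogonal to $V_m$. Since $\vy=P\vy$, we have $1=\vy^H\vv_1\le\|\vy\|\,\|P\vv_1\|$. Consequently,
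\[
\|\vy_\perp\|^2=\|\vy\|^2-1\ge\frac{\|(I-P)\vv_1\|^2}{\|P\vv_1\|^2}.
\]
Now $x_1=\vy_\perp^H\vv_{m+1}$, and given $V_m$ the vector $\vv_{m+1}$ is uniform on the unit sphere of the orthogonal complement of $V_m$. Three applications of the fact above show that, with probability at least $1-\delta$,
\[
|x_1|^2\ge\frac{N-r}{M^2r}\cdot\frac1{M(N-m)}\ge\frac1{2M^3s}.
\]
So we may take $K_0=\sqrt{2M^3}$.
\end{proof}

We can now prove the main result. For $k=1$ it says that the approximant at a single prescribed step fails with probability at least $1-\delta$.

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1)$ there is a constant $c=c(\alpha,\delta)>0$ with the following property. Let $m_k\le s\le N/2$, and let \eqref{eq:cond} hold with $\nu=s$. Suppose that at each of the steps $m_1,\dots,m_k$ the sketch is drawn from an arbitrary given distribution on $\F^{s\times N}$. Then there is an admissible pair $(A,\vb)\in\F^{N\times N}\times\F^N$ such that
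\[
\frac1k\sum_{l=1}^k\Prob\big(\err_{m_l}\ge e^{c\rho/s}\big)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Let $\vg\in\F^m$ be a standard Gaussian vector. Its last $L$ entries contain $\lfloor L/2\rfloor$ disjoint pairs of neighbors, which satisfy the inequalities in \eqref{eq:pair} independently and with a fixed positive probability. Choose $L$ so that \eqref{eq:pair} holds with probability at least $1-\delta/3$. Next, choose $K_1\ge1$, independent of $m>L$, so that with probability at least $1-\delta/3$ we have $\|\vg\|\le K_1\sqrt m$ and the first entry and last $L$ entries of $\vg$ have modulus at most $K_1$. Put $K=K_1K_0(\delta/3)$, and take $c$, $U$ and $H$ from Proposition~\ref{prop:constr}.

Let $Q\in\F^{N\times N}$ be Haar distributed and independent of the sketches, and put
\[
A=Q(H\oplus0)Q^H,\qquad\vb=Q\ve_1 .
\]
This pair is admissible. Its Arnoldi vectors are the leading columns of $Q$, and its Hessenberg matrix is $H$. Fix $m=m_l$ and condition on the sketch $S$ used at this step. If $S$ has rank less than $m$, then $\err_m=\infty$. Otherwise, Lemma~\ref{lem:haar} applies. Let $\chi$ be an independent copy of the norm of a standard Gaussian vector in $\F^m$, and put
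\[
\lambda=\|\vx\|/\chi,\qquad\vg=\lambda^{-1}(I\oplus U)^T\vx .
\]
By unitary invariance, $\vg$ is standard Gaussian. Moreover, $\lambda=|x_1|/|g_1|$ because $m>L$. So with probability at least $1-\delta$, the vector $\vg$ is $(L,K)$-regular and $\lambda\ge1/(K\sqrt s)$. In that case Proposition~\ref{prop:constr} gives $\err_m\ge\|\widehat\vf_m\|-1\ge e^{c\rho/s}$.

By Fubini's theorem, the claimed inequality holds on average over $Q$. Hence it holds for some $Q$.
\end{proof}

\begin{remark}
The theorem covers Gaussian, sparse and subsampled trigonometric sketches, whether they are reused or redrawn between the steps. The failure is not caused by a poor embedding: for a Gaussian sketch with $s/m$ large, \eqref{eq:embed} holds with overwhelming probability after scaling. It is not caused by singularity either, since replacing $A$ by the positive real matrix $A+I$ only divides $\err_m$ by $e$.
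\end{remark}

\section{Matching upper bounds}\label{sec:upper}

For $d\ge1$, let
\[
\Delta_d:=\{z:|z|\ge d,\ |\arg z|\ge\alpha_2\},\qquad
\Psi_m(d):=\exp\big(d-c_0\,m\min\{d/\rho,1\}^\beta\big),
\]
and let $\Gamma_d$ be the boundary of $\Delta_d$, oriented with $\Sigma_\rho$ on its left. The function $e^{-z}$ is bounded by $e^d$ on the circular part of $\Gamma_d$ and decays exponentially along the two rays. Lemma~\ref{lem:green} therefore gives
\begin{equation}\label{eq:psi}
\int_{\Gamma_d}|e^{-z}|\,e^{-mG_\rho(z)}\,\frac{|\mathrm dz|}{|z|}\le C\,\Psi_m(d).
\end{equation}

\begin{lemma}\label{lem:det}
Let $(A,\vb)$ be admissible and $d\ge1$. If $|\xi_m|\le1/2$ on $\Delta_d$, then $\err_m\le C(1+\|\vx\|)\sqrt\rho\;\Psi_m(d)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(i), the matrix $\widehat H_m$ has no eigenvalue in $\Delta_d$. Cauchy's formula for $A$ and for $\widehat H_m$ gives
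\begin{equation}\label{eq:errint}
e^{-A}\vb-\widehat\vf_m=\frac1{2\pi i}\int_{\Gamma_d}e^{-z}(zI-A)^{-1}\widehat\vr_m(z)\,\mathrm dz .
\end{equation}
By Lemma~\ref{lem:basic}(iv) and Lemma~\ref{lem:sector}(ii)--(iii),
\begin{equation}\label{eq:gammaup}
|\gamma_m(z)|\le C\sqrt\rho\;e^{-mG_\rho(z)}\qquad\text{on }\Gamma_d .
\end{equation}
It remains to apply Lemma~\ref{lem:basic}(iii), Lemma~\ref{lem:sector}(i) and \eqref{eq:psi}.
\end{proof}

\subsection{Gaussian sketches}

By a Gaussian sketch we mean a matrix with independent standard Gaussian entries in $\F$, applied to a fixed pair $(A,\vb)$ over $\F$. The scaling of $S$ does not affect the approximants. For such a sketch, $\vx$ has a multivariate Student distribution,
\begin{equation}\label{eq:student}
\vx\overset{d}{=}\vg/\chi .
\end{equation}
Here $\vg\in\F^m$ is standard Gaussian, and $\chi$ is the norm of an independent standard Gaussian vector in $\F^{s-m+1}$; see~\cite[proof of Prop.~2.1]{ZT}. For $s=2m$ the norm of $\vx$ is of order one, but its component in any fixed direction is only of order $s^{-1/2}$. The next lemma makes this uniform over the directions $\vw_m(z)$ with $z\in\Delta_d$.

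\begin{lemma}\label{lem:gauss}
Let $(A,\vb)$ be admissible, let $S$ be Gaussian with $s\ge2m$, and let $d\ge1$. Let $\Gamma_d'$ be the boundary of $\{\zeta:|\zeta|\ge d/2,\ |\arg\zeta|\ge\alpha_1\}$, and put
\[
J:=\int_{\Gamma_d'}\sigma_m(\zeta)\,\frac{|\mathrm d\zeta|}{|\zeta|}.
\]
With probability at least $1-C\exp(-cs/\max\{1,J^2\})$, we have $\|\vx\|\le2$ and $|\xi_m|\le1/2$ on $\Delta_d$.
\end{lemma}

\begin{proof}
We use \eqref{eq:student}. By the chi-squared tail bounds, $\chi^2\ge s/4$ and $\|\vg\|^2\le s$ with probability at least $1-2e^{-cs}$, and then $\|\vx\|\le2$.

The function $\xi_m$ is analytic outside $\Sigma_\rho$ and vanishes at infinity. For $z\in\Delta_d$ and $\zeta\in\Gamma_d'$ we have $|z-\zeta|\ge c|\zeta|$. So Cauchy's formula yields
\[
\sup_{\Delta_d}|\xi_m|\le\frac{CX}{\chi},\qquad
X:=\int_{\Gamma_d'}|\vw_m(\zeta)^T\vg|\,\frac{|\mathrm d\zeta|}{|\zeta|}.
\]
For $p\ge1$, the Gaussian variable $\vw_m(\zeta)^T\vg$ has $L^p$ norm at most $C\sqrt p\,\sigma_m(\zeta)$. By Minkowski's inequality, $X$ has $L^p$ norm at most $C\sqrt p\,J$. Markov's inequality, optimized over $p$, gives $\Prob(X>t)\le C\exp(-ct^2/J^2)$. Now take $t$ to be a small multiple of $\sqrt s$.
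\end{proof}

\begin{theorem}\label{thm:upper}
Let $(A,\vb)$ be admissible, let $S$ be Gaussian with $s\ge2m$, and let $1\le d\le\rho$. Then
\[
\Prob\Big(\err_m>C\sqrt\rho\,\exp\big(d-c_0\,m(d/\rho)^\beta\big)\Big)\le Ce^{-csd/\rho}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sector}(ii) gives $J\le C\sqrt{\rho/d}$. The claim follows from Lemmas~\ref{lem:det} and~\ref{lem:gauss}.
\end{proof}

To compare this with Theorem~\ref{thm:lower}, take $d$ to be a large multiple of $\rho/s$. We obtain a constant $C_\delta=C(\alpha,\delta)$ such that, for $\max\{2m,C_\delta\}\le s\le\rho/\log\rho$,
\[
\err_m\le\exp\big(C_\delta\,\rho/s-c_0\,ms^{-\beta}\big)\qquad\text{with probability at least }1-\delta .
\]
Hence both the exponent $\rho/s$ and the range $m\le c\rho s^{\beta-1}$ in Theorem~\ref{thm:lower} are optimal up to constants. We record two special cases.

\begin{corollary}\label{cor:2m}
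Let $s=2m$, $m_*=\rho^{1/(2-\beta)}$ and $\delta\in(0,1)$. With constants depending on $\alpha$ and $\delta$, the following hold for $\rho\ge C$.
\begin{itemize}
\item[(i)] If $C\le m\le cm_*$ and $N\ge4m$, then for every distribution of $S$ there is an admissible pair with $\Prob(\err_m\ge e^{\rho/m_*})\ge1-\delta$.
\item[(ii)] If $m\ge Cm_*$ and $S$ is Gaussian, then $\Prob(\err_m\le e^{-\rho/m_*})\ge1-\delta$ for every admissible pair.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:lower} with $k=1$, since $\rho m_*^{\beta-1}=m_*$ and $m_*=o(\rho/\log\rho)$. For (ii), take $d=\rho/m_*$ in Theorem~\ref{thm:upper}. Then $sd/\rho=2m/m_*$ and $m(d/\rho)^\beta=(m/m_*)\,d$, and $d\ge\log\rho$ for large $\rho$.
\end{proof}

FOM reaches the accuracy $1/\rho$ within $O(\rho^\beta(\log\rho)^{1-\beta})$ steps; see Proposition~\ref{prop:quad}(i) below. The second special case gives the sketch size needed to match this. For Hermitian matrices it is of order $m^2/\log^2m$.

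\begin{corollary}\label{cor:size}
Let $\delta\in(0,1)$ and $m=\lceil M\rho^\beta(\log\rho)^{1-\beta}\rceil$, where $M\ge C(\alpha,\delta)$ is fixed. There is a constant $c=c(\alpha,\delta,M)>0$ such that the following hold for all large $\rho$.
\begin{itemize}
\item[(i)] If $m\le s\le c\rho/\log\rho$ and $N\ge2s$, then for every distribution of $S$ there is an admissible pair with $\Prob(\err_m\ge\rho)\ge1-\delta$.
\item[(ii)] If $s\ge\rho/\log\rho$ and $S$ is Gaussian, then $\Prob(\err_m\le1/\rho)\ge1-\delta$ for every admissible pair.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) we have $\rho s^{\beta-1}\ge c^{\beta-1}\rho^\beta(\log\rho)^{1-\beta}$, so Theorem~\ref{thm:lower} applies with $k=1$ when $c$ is small. For (ii), take $d$ in Theorem~\ref{thm:upper} to be a large multiple of $\log\rho$, depending on $\alpha$ and $\delta$.
\end{proof}

\subsection{Arbitrary subspace embeddings}

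The analyses in~\cite{GS,PSS} use no property of $S$ other than \eqref{eq:embed}. The next result shows how far any such analysis can go.

\begin{theorem}\label{thm:embed}
Let $0<\varepsilon\le0.9$, $\rho\ge C$ and $\varepsilon^2\rho\ge C\log\rho$.
\begin{itemize}
\item[(i)] If $C\le m\le c\,\varepsilon^{2-2\beta}\rho$, then there are an admissible pair and a matrix $S$ satisfying \eqref{eq:embed} for which $\err_m\ge e^{c\varepsilon^2\rho}$.
\item[(ii)] If $m\ge C\varepsilon^{2-2\beta}\rho$, then $\err_m\le e^{-\varepsilon^2\rho}$ for every admissible pair and every $S$ satisfying \eqref{eq:embed}.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{prop:constr} with $k=1$, $L=2$, $K=5$, $\nu=\varepsilon^{-2}$, $\lambda=\varepsilon/5$ and $\vg=\ve_{m-1}-\ve_m$. The resulting vector $\vx$ has norm less than $\varepsilon/3$. Take
\[
A=H,\qquad\vb=\ve_1,\qquad S=\begin{bmatrix}I_m&\vx\\0&1\end{bmatrix},
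\]
padded with zeros if a larger $N$ is desired. The singular values of $S$ lie within $\varepsilon/3$ of $1$, so \eqref{eq:embed} holds. Moreover, $(SV_m)^\dagger S\vv_{m+1}=\vx$.

For (ii), note that \eqref{eq:embed} gives $\|(SV_m)^HS\vv_{m+1}\|\le\varepsilon$, and so $\|\vx\|\le\varepsilon/(1-\varepsilon)\le10\varepsilon$. By Lemma~\ref{lem:sector}(ii), we have $|\xi_m|\le1/2$ on $\Delta_d$ for $d=C'\varepsilon^2\rho$ with a suitable $C'\ge1$. Lemma~\ref{lem:det} then gives $\err_m\le C\sqrt\rho\,\exp(C'\varepsilon^2\rho-c_0m\varepsilon^{2\beta})$, and the claim follows.
\end{proof}

\subsection{The number of spikes}

Theorem~\ref{thm:lower} allows up to $c\rho/(s\log\rho)$ bad steps. For Hermitian matrices this number is optimal up to logarithmic factors. For instance, when $s$ is of order $\rho^{2/3}$, about $\rho^{1/3}$ of the steps after the convergence of FOM can be bad, and no more.

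\begin{theorem}\label{thm:count}
Let $\alpha=0$, $\rho\ge C$ and $\sqrt\rho\le s\le\rho$. For every admissible pair there is a set $\mathcal E$ of at most $C\rho(\log\rho)^4/s$ steps such that a Gaussian sketch with $s$ rows gives, with probability at least $1-1/\rho$,
\[
\err_m\le1/\rho\qquad\text{for all }m\notin\mathcal E\text{ with }C\sqrt{\rho\log\rho}\le m\le s/2 .
\]
\end{theorem}

\begin{proof}
Put $\ell=\log\rho$ and $\tau=c's/\ell^3$, with a small constant $c'>0$ to be chosen. Let $d_m$ be the least number $d\in\{\ell,2\ell,4\ell,\dots\}$ with $\sigma_m(-d)^2\le\tau$. For large $\rho$, Lemma~\ref{lem:sector}(ii) shows that $d_m\le\rho$. So $d_m$ takes at most $C\ell$ different values.

The function $\sigma_m(z)^2$ is a nonnegative combination of terms $|z-\theta|^{-2}$ with $\theta\in\Lambda(H_m)\subset[0,\rho]$. Hence $\sigma_m(-d)$ decreases in $d$, we have $\sigma_m(-d/2)\le2\sigma_m(-d)$, and $\sigma_m(\zeta)\le C\sigma_m(-|\zeta|)$ for $|\arg\zeta|\ge\alpha_1$. On $\Gamma'_{d_m}$ this gives $\sigma_m(\zeta)^2\le C\min\{\tau,\rho/|\zeta|\}$, and therefore $J^2\le C\tau\ell^2=Cc's/\ell$. We choose $c'$ so that the failure probability in Lemma~\ref{lem:gauss} is at most $\rho^{-2}$. Then, with probability at least $1-1/\rho$, we have $\|\vx\|\le2$ and $|\xi_m|\le1/2$ on $\Delta_{d_m}$ at all steps $m\le s/2$. Assume this from now on.

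If $d_m=\ell$, then Lemma~\ref{lem:det} gives $\err_m\le1/\rho$ for $m\ge C\sqrt{\rho\ell}$. For each value $d>\ell$, we put the first $\lceil64\rho/\tau\rceil$ steps $j$ with $d_j=d$ into $\mathcal E$, or all of them if there are fewer. This set has the stated size and does not depend on the sketch.

Now let $m\notin\mathcal E$ and $d=d_m>\ell$. In \eqref{eq:errint} we move the contour to the line $\re z=-d$, which lies in $\Delta_d$. This is allowed because the integrand is analytic and $O(|z|^{-2})$ between the two contours. On the line, \eqref{eq:gamma} gives $|\gamma_m(z)|\le|\gamma_m(-d)|\min\{1,2\rho/|\im z|\}$. Thus
\begin{equation}\label{eq:line}
\err_m\le C\ell\,e^d\,|\gamma_m(-d)| .
\end{equation}
Let $\eta_j$ be the squared energy norm error of the $j$th conjugate gradient iterate for $(A+dI)\vu=\vb$. This sequence is nonincreasing, and $\eta_0\le1$. The residual norm of the iterate is $|\gamma_j(-d)|$, and $\Lambda(A+dI)\subset[d,2\rho]$. Optimality in the energy norm and a comparison with one steepest descent step give
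\[
|\gamma_j(-d)|^2\le2\rho\,\eta_j,\qquad
\mu_j(-d)^2\ge d\,\eta_j,\qquad
\eta_{j+1}\le\eta_j-\frac{|\gamma_j(-d)|^2}{2\rho}.
\]
If $d_j=d$, then $\sigma_j(-d)^2>\tau/4$ by the minimality of $d_j$. Lemma~\ref{lem:basic}(iv) then shows that $\eta_{j+1}\le\eta_j\exp(-\tau d/(8\rho))$. At least $64\rho/\tau$ such steps precede $m$, so $\eta_m\le e^{-8d}$. By \eqref{eq:line}, we conclude that $\err_m\le C\ell\sqrt\rho\,e^{-3d}\le1/\rho$.
\end{proof}

\section{Approximation on a fixed contour}\label{sec:quad}

On the contour $\Gamma_d$, the integral forms of sketched FOM and sketched GMRES from~\cite{GS} are
\begin{align*}
\widehat\vf_m^{\,\Gamma}&=\frac1{2\pi i}\int_{\Gamma_d}e^{-z}\,V_m(zI-\widehat H_m)^{-1}\ve_1\,\mathrm dz,\\
\widetilde\vf_m&=\frac1{2\pi i}\int_{\Gamma_d}e^{-z}\,V_m(zSV_m-SAV_m)^\dagger S\vb\,\mathrm dz .
\end{align*}
The first agrees with \eqref{eq:sfom} when the contour surrounds all sketched Ritz values. If $d$ is fixed in advance, it leaves out those in $\Delta_d$, and this removes the failure. Part~(i) below is a bound of the classical type~\cite{HL,BR}, included for comparison. Part~(ii) carries the argument of~\cite[section~3]{GS} over to the exponential. Part~(iii) rests on the anticoncentration of complex Gaussians, and a related use of randomness to stabilize Ritz pairs appears in~\cite{Shao}.

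\begin{proposition}\label{prop:quad}
Let $(A,\vb)$ be admissible and $d\ge1$, and let the integrals be evaluated exactly.
\begin{itemize}
\item[(i)] We have $\|e^{-A}\vb-\vf_m\|\le C\Psi_m(d)$.
\item[(ii)] If \eqref{eq:embed} holds with $\varepsilon<1$, then $\|e^{-A}\vb-\widetilde\vf_m\|\le C\sqrt{(1+\varepsilon)/(1-\varepsilon)}\;\Psi_m(d)$.
\item[(iii)] If $S$ is complex Gaussian with $s\ge2m$, then $\Ex\|e^{-A}\vb-\widehat\vf_m^{\,\Gamma}\|\le C\sqrt\rho\;\Psi_m(d)$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case we bound the error for $(zI-A)^{-1}\vb$ and then apply \eqref{eq:psi}. For (i), take $q$ from Lemma~\ref{lem:sector}(iii). FOM is exact for the polynomial $\zeta\mapsto(1-q(\zeta))/(z-\zeta)$, so its error is
\[
(zI-A)^{-1}q(A)\vb-V_m(zI-H_m)^{-1}q(H_m)\ve_1 .
\]
This vector has norm at most $Ce^{-mG_\rho(z)}/|z|$. For (ii), two applications of \eqref{eq:embed} show that the sketched GMRES residual has norm at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\,\mu_m(z)$, and Lemma~\ref{lem:sector} applies again.

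For (iii) we use \eqref{eq:student}. Given $\chi$, the variable $\xi_m(z)$ is a centered circular complex Gaussian. Whatever its variance, its density is at most $4/(\pi e)$ on the disk of radius $1/2$ about $1$. Hence $\Ex|1-\xi_m(z)|^{-3/2}\le C$. Also, $\Ex\|\vx\|^3=\Ex\|\vg\|^3\,\Ex\chi^{-3}\le C$ because $s-m+1\ge m+1$. H\"older's inequality and Lemma~\ref{lem:basic}(iii) give $\Ex\|\widehat\vr_m(z)\|\le C|\gamma_m(z)|$. The claim follows from \eqref{eq:gammaup} and Fubini's theorem, which also shows that the integral exists almost surely.
\end{proof}

For $C\rho^\beta\le m\le\rho$, the choice $d=c(m/\rho^\beta)^{1/(1-\beta)}$ gives $\Psi_m(d)\le e^{-d}$. Consider the Hermitian case with $m=\lfloor c\rho^{2/3}\rfloor$ and a complex Gaussian sketch with $2m$ rows. On the problem from Corollary~\ref{cor:2m}(i), with high probability, the integral form of sketched FOM has an error below $\exp(-c\rho^{1/3})$, while the closed form computed from the same sketch has an error above $\exp(\rho^{1/3})$. Adapting the contour to the sketched Ritz values, as is done in~\cite[section~5.2]{GS}, is therefore harmful in the worst case.

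\section{A diffusion example}\label{sec:example}

The constants in section~\ref{sec:lower} are far from optimal, but the mechanism already operates at small sizes. All numbers in this section are proved bounds, not the results of an experiment. Let $N\ge51$ and $\vb=\ve_1$, and let $A$ be the symmetric matrix with quadratic form
\[
\vu^TA\vu=10\sum_{j=1}^{49}(u_j+u_{j+1})^2+10\,(u_{50}+10^4u_{51})^2 .
\]
Up to alternating signs, this is a symmetrized discretization of one-dimensional diffusion in which the last cell is very small. Let $m=50$, and let $S$ be real Gaussian with $s=100$. The tridiagonal matrix $H_{50}$ has subdiagonal entries $10$ and spectrum in $[0,40]$, and $h=10^5$.

The entry $\ve_{50}^Te^{-tH_{50}}\ve_1$ equals $10^{49}$ times the divided difference of $e^{-tz}$ at the Ritz values, so its modulus is at most $(10t)^{49}/49!$. Variation of constants gives
\[
\|e^{-A}\vb-\vf_{50}\|\le h\int_0^1|\ve_{50}^Te^{-tH_{50}}\ve_1|\,\mathrm dt\le\frac{10^{54}}{50!}<4\cdot10^{-11}.
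\]

For sketched FOM, note that $\sigma_{50}(-460)\ge h/500=200$. By \eqref{eq:student}, the variable $\sqrt{51}\,\xi_{50}(-460)/\sigma_{50}(-460)$ has a Student distribution, whose density is less than $0.4$. Hence $\xi_{50}(-460)>1$ with probability at least $1/2-0.4\sqrt{51}/200>0.48$. Since $\xi_{50}(-d)\to0$ as $d\to\infty$, we then have $\xi_{50}(-d)=1$ for some $d>460$. Lemma~\ref{lem:basic}(ii), together with $\sigma_{50}(-d)\le h/d$, yields
\[
\|\widehat\vf_{50}\|\ge\frac{10^{49}\,d\,e^{d}}{(d+40)^{50}}\ge\frac{10^{49}\cdot460\cdot e^{460}}{500^{50}}>2\cdot10^{116}.
\]
So at a step where FOM has an error below $10^{-10}$, sketched FOM with $s=2m$ has an error above $10^{116}$ with probability at least $0.48$.

\section{Conclusions}\label{sec:concl}

For the exponential of a sectorial matrix, closed-form sketched FOM with $s=2m$ does not satisfy the a priori bounds of FOM, whichever oblivious sketch is used. Its guarantee starts at $m\asymp\rho^{1/(2-\beta)}$ instead of $m\asymp\rho^\beta$, and Gaussian sketches attain this limit. The choice $s=2m$ is thus justified beyond that step for Gaussian sketches, and it cannot be justified earlier for any oblivious sketch. The bounds of FOM are recovered by sketched GMRES on a fixed contour, and up to a factor $\sqrt\rho$ in expectation by sketched FOM on that contour with a complex Gaussian sketch.

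Several questions remain. We have proved the upper bound of Theorem~\ref{thm:upper} only for Gaussian sketches, and it would be useful to know whether sparse or trigonometric sketches attain it. Theorem~\ref{thm:count} relies on the conjugate gradient method, and we do not have its analogue for $\alpha>0$. That theorem also suggests that a reliable a posteriori test, such as one built on the residuals studied in~\cite{KS}, could step over the spikes at little cost. Finally, one could try to obtain the benefit of a fixed contour without quadrature, by discarding the Ritz values in $\Delta_d$ from an ordered Schur form of $\widehat H_m$. The behavior of such a method in finite precision has yet to be studied.

\end{document}
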